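# Learned Bloom Filters Under Attack: How Much Space a Secret Classifier Can Save

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Bloom filter saves space by accepting key-like queries more often, and an attacker who knows the classifier can exploit this. We ask how much of the saving survives when the classifier is secret. Keys are drawn independently from a distribution over a large universe, indexed by a secret of entropy $d$. Each of an unbounded attacker's $T$ adaptive queries must be a new false positive with probability at most $\epsilon$.

For classifiers with a given score distribution, we bound the space of every filter from below by a convex program. For almost all families of such classifiers, a disjoint Ada-BF attains this bound asymptotically, apart from the $d$ bits that store the secret. As $d/T\to0$, the optimal saving per key decays like $\sqrt{d/(\epsilon T)}$.

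For an arbitrary family with scores bounded above and below, we determine the optimal saving up to a factor $O(\log^3\epsilon T)$ and an additive $O(1/\epsilon T)$. The matching filter rereads its keys after each query, and its model is amortized over many keys. Finally, a weaker lower bound follows from an attack that makes one call to an exact training routine. Our constructions use secret random hash functions and are not optimized for time.

## 1 Introduction

A Bloom filter [7] stores a set of $n$ keys with no false negatives and a false positive rate (FPR) of $\epsilon$. Over a large universe, any such structure needs about $\log_2(1/\epsilon)$ bits per key [8]. Learned Bloom filters [13, 14] go below this bound when a classifier can tell keys from typical queries. Dai and Shrivastava [10] proposed Ada-BF, which gives each score region its own FPR. Vaidya et al. [18] optimized these rates and showed that the saving per key is the KL divergence between the key and non-key score distributions. Bercea et al. [6] proved a lower bound for independent keys that is tight up to a constant factor and $O(n)$ bits.

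All of these guarantees concern queries from a fixed distribution. One motivation for Ada-BF was that adversarial examples could turn a learned filter into a target for denial-of-service attacks, and Reviriego et al. [17] later demonstrated attacks on learned filters. For classical filters, Naor and Yogev [15] showed that a secret pseudorandom permutation gives security at almost no cost in space. Almashaqbeh et al. [1] extended their definitions to learned filters and built secure ones with $O(n\log(1/\epsilon)+\lambda)$ bits, where $\lambda$ is a security parameter. This work does not determine how far below $\log_2(1/\epsilon)$ bits per key a secure filter can go.

**Dependence on Secrecy:** An attacker who can sample from the key distribution submits queries that look exactly like keys. Against that attacker a classifier saves nothing. The question is therefore interesting when the key distribution is private, as it is for a proprietary blacklist and the model trained on it.

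**Leakage of Information:** A private classifier still affects the answers, because false positives cluster where the score is high. A designer could try to hide this with noise, decoy regions or frequent rebuilding. A useful lower bound has to cover all of these defenses at once.

**Motivation:** In a secure filter, the false positives among random probes can be padded so that they look like a fresh sample from the probing distribution. In a filter that saves space, the same points must be correlated with the classifier. The two requirements are compatible only while the secret is rich enough to account for the correlation. Secrecy is thus a budget that each query spends, and the question is how best to spend it.

**Our Contributions:** We work with independent keys and a large universe. The lower bounds hold for every filter, including one that rebuilds itself from the keys after every query.

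1. For a given score distribution, we bound the space from below by a convex program (Theorem 1). A static disjoint Ada-BF attains the bound for almost all families of classifiers, asymptotically and apart from storing the secret (Theorem 2). The program yields the number of queries for which the full saving survives, and the constant in the eventual square-root decay (Corollary 1).
2. For every family with scores bounded above and below, we characterize the optimal saving up to logarithmic factors and a small additive error (Theorem 3). The matching filter needs access to its keys, and enough keys to amortize its model.
3. We give an attack that needs only samples and one call to an exact training routine (Theorem 4). When that routine is efficient, cryptography cannot protect the saving.

**Related Techniques:** Square-root laws for hidden information are known in repeated games [3, 16] and covert communication [4]. Theorem 2 uses soft covering [19] in the doubly exponential form of Cuff [9]. The lower bound in Theorem 3 uses chaining of mutual information [2], and its construction uses an increment argument of the kind found in regularity lemmas. Theorem 4 adapts follow-the-perturbed-leader [12] with the Poisson perturbation of Haghtalab et al. [11]. The attack of Naor and Yogev learns the filter's whole memory, whereas ours are governed by the classifier alone.

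**Notations:** We write $\log$ for $\log_2$ and measure entropy $H$ and mutual information $I$ in bits. The binary entropy function is $H_2$. Throughout, $0<\epsilon\le1/2$.

## 2 Review: Learned Bloom Filters and Their Attackers

**Keys and classifier:** Let $U$ be a finite universe. Let $Q$ be a public query distribution with $0<Q(x)\le1/u$ for all $x$. A secret $\theta$ is drawn from a public prior on a finite set $\Theta$, and $d=H(\theta)$. The keys $S=\{X_1,\dots,X_n\}$ are independent draws from
$$P_\theta(x)=r_\theta(x)Q(x),\qquad 0\le r_\theta\le R .$$
The likelihood ratio $r_\theta$ is the score of the ideal classifier. For a function $\rho$ on $U$, write $\rho(A)=\sum_{x\in A}\rho(x)Q(x)$.

**Filter:** A filter has a secret random string $\omega$, independent of $(\theta,S)$, which is not counted as memory. Before query $t$ it holds a state $M_t$, written in a prefix-free code. The triple $(t,\omega,M_t)$ determines the accepted set $A_t\supseteq S$.

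The state may be any function of $\theta$, $S$, $\omega$ and the earlier queries. The model therefore includes adaptive filters with remote access to their keys [5]. A filter is *static* if $A_t$ does not depend on $t$.

A filter *uses $b$ bits per key* if $\mathbb E|M_t|\le bn$ for all $t\le T$ and all attackers. Its *saving* is $\log(1/\epsilon)-b$.

Giving $\theta$ to the builder is only a convenience. A builder who sees just the keys can draw $\theta'$ from the posterior given them, and then $(\theta',S)$ has the same law as $(\theta,S)$.

**Attacker:** The attacker knows everything except $\theta$, $S$ and $\omega$. It makes adaptive queries $x_1,\dots,x_T$, and after each one learns the answer and whether the query was a key. Query $t$ is a *hit* if it lies in
$$A_t^\circ=A_t\setminus\big(S\cup\{x_1,\dots,x_{t-1}\}\big).$$
The filter is *$(\epsilon,T)$-secure* if $\Pr(x_t\text{ is a hit})\le\epsilon$ for every attacker and every $t\le T$.

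This is the winning condition of [15], except that our attacker neither chooses nor sees $S$. The difference strengthens our lower bounds, and our constructions rely on it. Collisions between keys and queries are controlled by
$$\zeta=RT(n+T)/u,$$
which is negligible in a large universe.

The first lemma relates space to acceptance probabilities. Part (a) is a weighted form of the counting arguments in [6, 8], and part (b) is the standard search for a good hash seed.

**Lemma 1:**

(a) Let $\rho\ge0$ be a random function on $U$, with finitely many possible values, that is positive wherever $r_\theta$ is. Suppose that, given $\theta$, it is independent of the keys, $\omega$ and the attacker's coins. A filter that uses $b$ bits per key satisfies, for every $t\le T$,
$$-b\le \mathbb E\sum_xP_\theta(x)\log\frac{r_\theta(x)}{\rho(x)}+\mathbb E\log\rho(A_t).$$

(b) Given $f:U\to(0,1]$, let $\ell=\sum_i\log(1/f(X_i))$. There is a structure that accepts all keys and accepts each non-key $x$ independently with probability $f(x)$. Apart from the description of $f$, its expected length is at most $\ell+2\log(1+\ell)+1$.

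Taking $f\equiv\epsilon$ gives a secure filter with $\log(1/\epsilon)+o(1)$ bits per key, which is our baseline. The second lemma is the padding step from the introduction.

**Lemma 2:** Let the filter be $(\epsilon,T)$-secure, and let an attacker draw $x_1,\dots,x_T$ independently from a distribution $q$. The attacker can generate bits $z_t$ and numbers $e_t$ with the following properties, where $W_t$ is its record before query $t$, including $z_1,\dots,z_{t-1}$.

1. The number $e_t$ is a function of $W_t$, and $\mathbb Ee_t\le\epsilon$.
2. If $x_t$ is a hit, then $z_t=1$.
3. Given $W_t$, the bit $z_t$ has mean $e_t$ and is independent of $x_t$.

## 3 The Exact Trade-off: Ada-BF with a Leakage Budget

As in Ada-BF, suppose that each $\theta$ divides $U$ into groups $G_1,\dots,G_g$. Group $j$ has query mass $p_j>0$, constant score $r_j$ and key mass $\kappa_j=p_jr_j$. These numbers are the same for all $\theta$, and the partition is the secret. Disjoint Ada-BF gives group $j$ its own backup filter with FPR $f_j$. We implement these filters by Lemma 1(b).

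### 3.1 Choosing the Hyper-Parameters

The answer to a random query carries
$$\mathcal I(f)=H_2\Big(\sum_jp_jf_j\Big)-\sum_jp_jH_2(f_j)$$
bits of information about the query's group. We add a bound on this quantity to the usual tuning problem:
$$B(\epsilon,\iota)=\min_{f\in[0,1]^g}\Big\{\sum_j\kappa_j\log\frac1{f_j}\ :\ \sum_jp_jf_j\le\epsilon,\ \ \mathcal I(f)\le\iota\Big\}.$$
Terms with $\kappa_j=0$ are omitted. Mutual information is convex in the channel, so this is a convex program in $g$ variables. Without the last constraint it is the program of [18].

### 3.2 Analysis of the Trade-off

The right budget is $\iota=d/T$, the secret's entropy divided evenly among the queries.

**Theorem 1:** For every family of this form and every prior, an $(\epsilon,T)$-secure filter that uses $b$ bits per key satisfies
$$b\ge B(\epsilon,d/T)-\log(1+\zeta/\epsilon).$$

The attack behind Theorem 1 probes with ordinary queries from $Q$ and then makes one chosen query. The next theorem shows that no stronger bound holds in terms of these parameters.

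**Theorem 2:** Fix $\epsilon$, the pairs $(p_j,r_j)$, and $\iota,\eta>0$. Let $T\to\infty$ with $d/T\to\iota$, $\zeta\to0$ and $\log\log u=o(T)$, where $d$ and all $p_ju$ are integers. Let $Q$ be uniform on $u$ points. Let $\Theta$ index $2^d$ independent, uniformly random partitions with group sizes $p_ju$, and give it the uniform prior.

With probability tending to 1 over this public family, some static disjoint Ada-BF is $(\epsilon,T)$-secure and uses at most
$$B(\epsilon,\iota)+\eta+\frac{d+O(\log n)}{n}$$
bits per key.

For such families with $d=o(n)$, the optimum is therefore $B(\epsilon,d/T)+o(1)$ bits per key. Rebuilding and decoys give no further gain.

**Corollary 1:** Let $\mathrm{KL}=\sum_j\kappa_j\log r_j$ and $\chi^2=\sum_jp_j(r_j-1)^2$, and assume $\chi>0$.

(a) Suppose that $\epsilon r_j\le1$ for all $j$. Then $B(\epsilon,\iota)\ge\log(1/\epsilon)-\mathrm{KL}$, with equality exactly when $\iota\ge\mathcal I(\epsilon r)$. Moreover, $\mathcal I(\epsilon r)\ge\epsilon\,\mathrm{KL}$.

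(b) As $\iota\to0$ with the other parameters fixed,
$$\log\frac1\epsilon-B(\epsilon,\iota)=(1+o(1))\,\chi\sqrt{\frac{2(1-\epsilon)\,\iota\log e}{\epsilon}}.$$

Thus the full saving of $\mathrm{KL}$ bits per key lasts for at most about $d/(\epsilon\,\mathrm{KL})$ queries, however many keys the filter holds. Eventually, quadrupling the attacker's queries halves the saving. The decay is this slow because a small change in the rates saves space to first order but leaks information only to second order.

## 4 Re-tuned Ada-BF for Arbitrary Families

Entropy can overstate the value of a secret, since most of its bits may have little effect on the scores. In a structured family, the attacker may also learn where its uncertainty lies and concentrate its queries there. We now treat an arbitrary prior, assuming only that $1/R\le r_\theta\le R$.

### 4.1 Measuring the Remaining Secret

Let $V$ be a finite-valued random variable jointly distributed with $\theta$. It represents partial knowledge of the secret. Define
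$$s_V(x)^2=\mathbb E\,\mathrm{Var}\big(r_\theta(x)\mid V\big),\qquad \Phi(V,\delta)=\sum_xQ(x)\min\{s_V(x)^2,\ \delta s_V(x)\}.$$
Let $N=\epsilon T$, the number of hits the attacker is allowed on average, and put
$$\Xi(N)=\sup_{0<m\le N}\ \ \inf_{V:\ I(\theta;V)\le m}\ \Phi\big(V,\sqrt{m/N}\big).$$
This rate-distortion quantity depends only on the prior, $Q$ and $N$. Informally, a filter that spends $m$ bits of its secret can change its rates by a relative amount $\sqrt{m/N}$. It gains from the part of the score that $m$ bits of knowledge cannot predict.

### 4.2 Analysis of Re-tuned Ada-BF

Before each query, the re-tuned filter computes the posterior on $\theta$ and rebuilds itself with rates of the form
$$f_t(x)=\epsilon\Big(1+c_t(x)\big(r_\theta(x)-\text{posterior mean of }r_\theta(x)\big)\Big).$$
The posterior is conditioned on the history and on an auxiliary variable $V$ that the filter never reveals. Subtracting the posterior mean makes the answers look like independent coins of bias $\epsilon$. The weights $c_t$ and the variable $V$ are chosen so that the attacker cannot locate the remaining uncertainty and exhaust it.

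**Theorem 3:** Let $1/R\le r_\theta\le R$ and $N=\epsilon T\ge2$. There is a constant $C$, depending only on $R$, such that the following hold for every $Q$ and every prior.

(a) Every $(\epsilon,T)$-secure filter has saving at most
$$C\big(\Xi(N)\log^2N+1/N+\zeta/\epsilon\big).$$

(b) Some $(\epsilon+\zeta,T)$-secure filter has saving at least
$$\frac{\Xi(N)}{C\log N}-\frac1N-2\zeta-C\,\frac{d+T\log^2N\log|U|+\log(n/\epsilon)}{n}.$$

The last term in (b) pays for the model and the history, so the two bounds match when $n$ and $u$ are large. The attack in (a) probes non-adaptively, while the filter in (b) resists all adaptive attackers. In this regime, adaptive probing helps by at most logarithmic factors.

**Example:** Fix $\nu>1$. Divide $U$ into at least $4N$ blocks, where block $i$ has mass proportional to $i^{-\nu}$. In each block, an independent fair bit decides which half has score $3/2$ and which has score $1/2$. Then
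$$\Xi(N)=\Theta\big(N^{-\min\{\nu-1,\,1/2\}}\big).$$
For the upper bound, let $V$ be the first $\lfloor m\rfloor$ bits. For the lower bound, take $m=1$ or $m=\lfloor N\rfloor$. At least half of the first $4m$ bits retain conditional entropy at least $1/2$, and $s_V\ge1/4$ on their blocks. Here $d$ can be arbitrarily large, and the saving is governed by the Zipf exponent.

## 5 An Attack with One Training Run

The attackers above compute posteriors, so one might hope to stop efficient attackers with cryptography. We show that this fails whenever the classifier can be trained efficiently.

For a multiset $X$, let $\hat\theta(X)$ be a fixed maximizer of $\sum_{x\in X}r_\theta(x)$ over $\Theta$. With two score groups, this is maximum-likelihood training. The attack has four steps.

1. Choose $t$ uniformly from $\{1,\dots,T\}$. Make $t-1$ queries drawn from $Q$ and collect the hits.
2. Privately draw a multiset $\Pi$ of $\mathrm{Poisson}(T)$ further samples from $Q$.
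3. Compute $\hat\theta$ on the hits together with $\Pi$.
4. Submit one sample from $P_{\hat\theta}$.

**Theorem 4:** Let $D_T=\frac1T\,\mathbb E\max_\theta\sum_{x\in\Pi}r_\theta(x)-1$. Against any filter that uses $b$ bits per key, the last query of this attack is a hit with probability at least
$$2^{-b}-2D_T-\zeta.$$
If $T\ge R\ln|\Theta|$, then $D_T\le2\sqrt{R\ln|\Theta|/T}$.

The quantity $D_T$ measures how much the family overfits a random sample. As it tends to zero, the attack drives the FPR to $2^{-b}$, the rate of a classical filter of the same size. The price of efficiency is a worse dependence on $\epsilon$: this bound needs about $R\ln|\Theta|/\epsilon^2$ queries, while Theorem 1 takes effect at a scale of $d/\epsilon$.

## 6 Conclusion

For independent keys, we have determined how much space a secret classifier saves under attack. The answer is asymptotically exact for almost all families with a given score distribution, and tight up to logarithmic factors for every family with bounded scores, once the model is amortized. In the first case, the optimal design is disjoint Ada-BF with one extra tuning constraint. It remains open to remove the logarithmic factors from Theorem 3, to make its filter efficient, and to match Theorem 1 with an efficient attack.

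## Appendix A: Proof of the Statements

### Proof of Lemma 1

(a) Let $Z=(\theta,\rho)$. Given $Z$, the keys are independent of each other and of $\omega$. Hence
$$bn\ge H(M_t)\ge I(X_1,\dots,X_n;M_t,\omega\mid Z)\ge\sum_iI(X_i;A_t\mid Z).$$
Let $\mu$ be the law of $X_i$ given $(Z,A_t)$. It is supported on $A_t$, so Jensen's inequality gives
$$\sum_x\mu(x)\log\frac{\mu(x)}{\rho(x)Q(x)}\ge-\log\rho(A_t).$$
Therefore
$$I(X_i;A_t\mid Z)=\mathbb E\log\frac{\mu(X_i)}{P_\theta(X_i)}\ge-\mathbb E\log\rho(A_t)-\mathbb E\log\frac{r_\theta(X_i)}{\rho(X_i)}.$$

(b) Read independent uniform values $\omega(s,x)\in[0,1]$ from $\omega$. Store the least $s\ge1$ such that $\omega(s,x)\le f(x)$ for all keys, and accept $x$ when $\omega(s,x)\le f(x)$. The choice of $s$ does not involve non-keys, so they are accepted independently with the stated probabilities.

The seed is geometric with mean at most $2^\ell$. Its Elias code has length at most $\log s+2\log(1+\log s)+1$, and Jensen's inequality gives the bound. $\square$

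**The ideal game.** For filters built by Lemma 1(b), we use an ideal game in which the keys are ignored and every query is answered by its coin. In that game the queries are independent of $S$ given $\theta$. Some query is therefore a key with probability at most $TnR/u\le\zeta$. The real and ideal games can be coupled to agree until this happens.

### Proof of Lemma 2

Let $\phi_t(x)=\Pr(x\in A_t^\circ\mid W_t)$ and $e_t=\max_x\phi_t(x)$. An attacker that probes $t-1$ times and then submits a maximizer scores a hit with probability $\mathbb Ee_t$. Hence $\mathbb Ee_t\le\epsilon$.

Set $z_t=1$ if $x_t$ is a hit. Otherwise set $z_t=1$ with probability $(e_t-\phi_t(x_t))/(1-\phi_t(x_t))$. Since $x_t$ is drawn independently of the past, $\Pr(z_t=1\mid W_t,x_t)=e_t$. $\square$

### Proof of Theorem 1

Apply Lemma 2 with $q=Q$, and let $j_t$ be the group of $x_t$. The group masses do not depend on $\theta$, so $j_t$ has law $p$ and is independent of $W_t$. Define
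$$f_j=\frac1T\sum_t\Pr(z_t=1\mid j_t=j).$$
Then $\sum_jp_jf_j\le\epsilon$.

*Leakage.* Given $W_t$, the bit $z_t$ is independent of $x_t$. Thus
$$I(\theta;z_t\mid W_t,x_t)=I(\theta,x_t;z_t\mid W_t)\ge I(j_t;z_t\mid W_t)\ge I(j_t;z_t),$$
where the last step uses the independence of $j_t$ and $W_t$. By the chain rule and convexity in the channel,
$$d\ge I(\theta;W_{T+1})\ge\sum_tI(j_t;z_t)\ge T\,\mathcal I(f).$$

*Space.* The keys and earlier queries in $G_j$ have expected $Q$-mass at most $(n\kappa_j+Tp_j)/u\le p_j\zeta$. Hence
$$\frac1T\sum_t\mathbb E\,Q(A_t\cap G_j)\le p_j(f_j+\zeta).$$
Let $\rho=r_j/(f_j+\zeta)$ on $G_j$, so that $\frac1T\sum_t\mathbb E\rho(A_t)\le1$. Lemma 1(a), averaged over $t$, and Jensen's inequality give
$$b\ge\sum_j\kappa_j\log\frac1{f_j+\zeta}.$$

Finally, put $f_j'=\epsilon(f_j+\zeta)/(\epsilon+\zeta)$. This affine map sends $[0,1]$ into itself, so it corresponds to a randomized post-processing of the answer. Hence $\mathcal I(f')\le\mathcal I(f)\le d/T$. Also $\sum_jp_jf_j'\le\epsilon$. Thus $f'$ is feasible, and $B(\epsilon,d/T)\le b+\log(1+\zeta/\epsilon)$. $\square$

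### Proof of Theorem 2

Let $f^*$ attain $B(\epsilon,\iota)$. Choose $\gamma\in(0,1)$ with $\log\frac1{1-\gamma}\le\eta$, and use the rates $f_j=(1-\gamma)f_j^*+\gamma\epsilon/2$. Then
$$\bar f:=\sum_jp_jf_j\le(1-\gamma/2)\epsilon,\qquad \mathcal I(f)\le(1-\gamma)\iota,\qquad \sum_j\kappa_j\log\frac1{f_j}\le B(\epsilon,\iota)+\eta.$$
Storing $\theta$ and applying Lemma 1(b) to each group gives the space bound.

For security, compare the ideal game with a *reference game*, in which each new query is accepted independently with probability $\bar f$. We show that the total variation distance between their transcripts is $o(1)$, uniformly over attackers. The real hit probability is then at most $\bar f+o(1)+\zeta\le\epsilon$.

We may assume that the attacker is deterministic. Repeated queries give no information, so after deleting them and padding at the end, a transcript is a pair $(x,y)$ of $T$ distinct points and $T$ answers. If a partition places $x_i$ in group $j_i$, its likelihood ratio against the reference game is
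$$\Lambda=\prod_{i=1}^T\Big(\frac{f_{j_i}}{\bar f}\Big)^{y_i}\Big(\frac{1-f_{j_i}}{1-\bar f}\Big)^{1-y_i}.$$
Let $\Lambda_0=2^{(1-\gamma/2)\iota T}$ and $\Lambda'=\Lambda\,\mathbf 1[\Lambda\le\Lambda_0]$. Let $\bar\Lambda(x,y)$ be the average of $\Lambda'$ over $\Theta$. The distance we want is at most $\mathbb E_{\rm ref}(1-\bar\Lambda)_+$.

*Independent labels.* Let $\mu_0(y)\le1$ be the mean of $\Lambda'$ when the labels $j_i$ are independent with law $p$. Then $\mathbb E_{\rm ref}\,\mu_0(y)$ equals the probability that $\Lambda\le\Lambda_0$ when the pairs $(j_i,y_i)$ are independent with $y_i\sim\mathrm{Bernoulli}(f_{j_i})$. Under that law, $\frac1T\log\Lambda\to\mathcal I(f)\le(1-\gamma)\iota$ in probability. Hence $\mathbb E_{\rm ref}\,\mu_0\to1$.

*One random partition.* Let $\beta=T^2/(u\min_jp_j)=o(1)$. On $T$ distinct points, a random partition produces each label sequence with probability at least
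$$\prod_i(p_{j_i}-T/u)\ge(1-\beta)\prod_ip_{j_i}.$$
So the mean $\mu(y)$ of $\Lambda'$ over a random partition is at least $(1-\beta)\mu_0(y)$.

*The whole family.* For fixed $(x,y)$, the quantity $\bar\Lambda$ is an average of $2^d$ independent variables in $[0,\Lambda_0]$. By the Chernoff bound,
$$\Pr\Big(\bar\Lambda<\big(1-\tfrac1T\big)\mu(y)-\tfrac1T\Big)\le\exp\Big(-\frac{2^d}{2\Lambda_0T^3}\Big)=\exp\big(-2^{\Omega(T)}\big).$$
Indeed, the event is impossible if $\mu(y)<1/T$, and otherwise the multiplicative bound applies. There are at most $(2u)^T=\exp(2^{o(T)})$ transcripts. With probability tending to 1, none of these events occurs, and then every attacker has
$$\mathbb E_{\rm ref}(1-\bar\Lambda)_+\le1-\big(1-\tfrac1T\big)(1-\beta)\,\mathbb E_{\rm ref}\,\mu_0+\tfrac1T=o(1).\qquad\square$$

### Proof of Corollary 1

(a) For feasible $f$, Jensen's inequality gives
$$\sum_{j:\kappa_j>0}\kappa_j\log\frac{f_j}{\epsilon r_j}\le\log\sum_{j:\kappa_j>0}\frac{p_jf_j}{\epsilon}\le0.$$
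Equality holds only for $f=\epsilon r$, which is feasible exactly when $\mathcal I(\epsilon r)\le\iota$. Moreover,
$$\mathcal I(\epsilon r)=\epsilon\,\mathrm{KL}+\sum_jp_j(1-\epsilon r_j)\log\frac{1-\epsilon r_j}{1-\epsilon},$$
and the last sum is nonnegative by the log-sum inequality.

(b) Turning rejections into acceptances independently at random increases neither the objective nor $\mathcal I$. We may therefore write $f_j=\epsilon(1+w_j)$ with $\sum_jp_jw_j=0$. Put $\|w\|^2=\sum_jp_jw_j^2$. By Pinsker's inequality, $\|w\|\to0$ as $\iota\to0$. Taylor expansion gives
$$\mathcal I(f)=(1+o(1))\frac{\epsilon\log e}{2(1-\epsilon)}\|w\|^2,\qquad \sum_j\kappa_j\log(1+w_j)=\log e\sum_jp_j(r_j-1)w_j+O(\|w\|^2).$$
By Cauchy–Schwarz, the last sum is at most $\chi\|w\|$, with equality when $w$ is a positive multiple of $r-1$. $\square$

### Proof of Theorem 3(a)

*Step 1: approximating the score.* Let $J=\lceil4\log N\rceil$ and $\Xi'=\Xi(N)+N^{-2}$. For $-1\le k\le J$, put $m_k=2^{k-J}N$ and $\delta_k=\sqrt{m_k/N}$. Thus $\delta_J=1$ and $\delta_0\le N^{-2}$.

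For $0\le k\le J$, choose $V_k$ with $I(\theta;V_k)\le m_k$ and $\Phi(V_k,\delta_k)\le\Xi'$. Given $\theta$, draw these variables independently of each other and of the game. Then $V_{\le k}=(V_0,\dots,V_k)$ satisfies $I(\theta;V_{\le k})\le2m_k$.

Let $\rho_k(x)=\mathbb E[r_\theta(x)\mid V_{\le k}]$ and $s_k=s_{V_k}$. Also let $\rho_{-1}(x)=\mathbb Er_\theta(x)$ and $s_{-1}\equiv R$. For all $k$,
$$\mathbb E\big(r_\theta(x)-\rho_k(x)\big)^2\le s_k(x)^2.$$
Let $k(x)$ be the least $k\ge0$ with $s_k(x)\le R\delta_k$, so that $k(x)\le J$. Define $\rho(x)=\rho_{k(x)}(x)\in[1/R,R]$.

If $s\le R\delta$, then $s^2\le R\min\{s^2,\delta s\}$. Hence
$$\mathcal E:=\mathbb E\sum_xQ(x)\big(r_\theta(x)-\rho(x)\big)^2\le R(J+1)\Xi'.$$
Let $c=\rho(U)-1=\sum_xQ(x)(\rho(x)-r_\theta(x))$. Then $\mathbb Ec=0$ and $\mathbb Ec^2\le\mathcal E$. Since $r\ln(r/\rho)-r+\rho\le(r-\rho)^2/\rho$, Lemma 1(a) gives, for each $t$,
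$$(\ln2)\big(\log(1/\epsilon)-b\big)\le R\,\mathcal E+\mathbb E\ln\frac{\rho(A_t)}\epsilon.\tag{1}$$

*Step 2: the probing distribution.* For $0\le k\le J$, define
$$U_k=\{x:k(x)\ge k\},\qquad \Delta_k=(\rho_k-\rho_{k-1})\mathbf 1_{U_k},\qquad Z_k=\sum_{x\in U_k}Q(x)s_{k-1}(x).$$
Discard any $k$ for which $U_k$ is empty. Then $\rho=\rho_{-1}+\sum_k\Delta_k$, with $|\Delta_k|\le R$ and $\mathbb E\Delta_k(x)^2\le s_{k-1}(x)^2$.

On $U_k$ we have $s_{k-1}>R\delta_{k-1}$. For $k\ge1$, this gives $\delta_{k-1}Z_k\le\Phi(V_{k-1},\delta_{k-1})\le\Xi'$. For $k=0$, we have $\delta_{-1}Z_0\le RN^{-2}$. In both cases $\delta_{k-1}Z_k\le R\Xi'$.

Let $q$ be the average of the distributions $Qs_{k-1}\mathbf 1_{U_k}/Z_k$. It has full support because $U_0=U$. Put $\psi_k=\Delta_kQ/q$ and $\beta_k=(J+1)Z_k$. For every $x$,
$$|\psi_k(x)|\le\beta_k/\delta_{k-1},\qquad \mathbb E\psi_k(x)^2\le\beta_k^2.\tag{2}$$
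Let $c_k=\sum_xq(x)\psi_k(x)$, so that $\sum_kc_k=c$.

*Step 3: applying security.* Apply Lemma 2 with this $q$, and let $\hat e_t=(e_t+\epsilon)/2$. We have
$$\ln\frac{\rho(A_t)}\epsilon\le\frac{\rho(A_t)}{\hat e_t}-1+\ln\frac{\hat e_t}\epsilon.$$
Given $\theta$, $S$, $\omega$, $V_{\le J}$ and $W_t$, the mean of $z_t\rho(x_t)Q(x_t)/q(x_t)$ is at least $\rho(A_t^\circ)\ge\rho(A_t)-\zeta$. Given $W_t$ alone, the mean of $z_t\rho_{-1}(x_t)Q(x_t)/q(x_t)$ is $e_t$. Therefore
$$\frac1T\sum_t\mathbb E\ln\frac{\rho(A_t)}\epsilon\le\frac{2\zeta}\epsilon+\frac1T\sum_t\mathbb E\Big[(1+c)\frac{e_t}{\hat e_t}-1+\ln\frac{\hat e_t}\epsilon\Big]+\sum_k\mathbb EY_k,\tag{3}$$
where
$$Y_k=\frac1T\sum_t\frac{z_t\psi_k(x_t)-e_tc_k}{\hat e_t}.$$

To bound the bracket, write $\tau=e_t/\epsilon$ and $y=e_t/\hat e_t-1\in[-1,1)$. Then $(\tau-1)/2=y/(1-y)\ge y+y^2/2$, and $\ln(\hat e_t/\epsilon)\le(\tau-1)/2$. So the bracket is at most
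$$c+cy-y^2/2+\tau-1\le c+c^2/2+\tau-1.$$
Its expectation is at most $\mathcal E/2$.

*Step 4: one scale at a time.* The variable $Y_k$ is a function of $(V_{\le k},W_{T+1})$. The mutual information between these two arguments is at most $I(V_{\le k};\theta)\le2m_k$. Set
$$\lambda=\frac{\epsilon\delta_{k-1}}{2\beta_k},\qquad \sigma^2=\sum_xq(x)\psi_k(x)^2,\qquad \xi_t=\frac{\lambda z_t\psi_k(x_t)}{\hat e_t}.$$
By (2), $|\xi_t|\le1$ and $\mathbb E\sigma^2\le\beta_k^2$.

Consider the product law, under which $V_{\le k}$ and $W_{T+1}$ are independent. Given $(V_{\le k},W_t)$, Lemma 2 shows that $\xi_t$ has mean $\lambda e_tc_k/\hat e_t$. Its second moment is $\lambda^2e_t\sigma^2/\hat e_t^2\le\lambda^2\sigma^2/\epsilon$. Using $e^\xi\le1+\xi+\xi^2$ at each step,
$$\mathbb E_{\rm prod}\exp\big(\lambda TY_k-T\lambda^2\sigma^2/\epsilon\big)\le1.$$
The Donsker–Varadhan inequality states that $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^F$, with the divergence in nats. Applying it to the true law and the product law gives
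$$\mathbb EY_k\le\frac{2m_k}{\lambda T}+\frac{\lambda\beta_k^2}\epsilon=\Big(8+\frac12\Big)\delta_{k-1}\beta_k\le9R(J+1)\Xi',$$
where we used $m_k/N=2\delta_{k-1}^2$.

Substituting into (3) and (1) bounds the saving by $O(R^2J^2\Xi'+\zeta/\epsilon)$. Since $J^2N^{-2}=O(1/N)$, this proves (a). $\square$

### Proof of Theorem 3(b)

Write $\Xi=\Xi(N)$. If $\Xi<1/N$, the filter with $f\equiv\epsilon$ suffices. Otherwise, choose $m\le N$ and $\delta=\sqrt{m/N}$ so that $\Phi(V,\delta)\ge\Xi/2$ whenever $I(\theta;V)\le m$.

*Step 1: choosing the hidden variable.* Let $L=\log(16R^2N)\ge5$ and $\alpha=1-1/L$. Define
$$v_V(x)=\frac{\mathrm{Var}(r_\theta(x)\mid V)}{R^2}\in[0,1],\qquad w_V(x)=\mathbb E\,v_V(x)^\alpha,\qquad \Psi(V)=\sum_xQ(x)\,\phi(w_V(x)),$$
where $\phi(w)=\min\{w,\delta\sqrt w\}$. Since $w_V\ge s_V^2/R^2$, every $V$ with $I(\theta;V)\le m$ satisfies
$$1\ge\Psi(V)\ge\frac{\Xi}{2R^2}\ge8\cdot2^{-L}.\tag{4}$$

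Let $K=\lceil32L^2\rceil$. Call $W$ *admissible* for $V$ if it is jointly distributed with $(\theta,V)$, takes values among sequences of at most $T$ query–answer pairs, and satisfies $I(\theta;W\mid V)\le m/K$.

Start with $V$ constant. While some admissible $W$ has $\Psi(V,W)<(1-\frac1{32L})\Psi(V)$, replace $V$ by $(V,W)$. After $K$ replacements we would have $I(\theta;V)\le m$ and $\Psi(V)<e^{-L}$, contradicting (4). So the process stops earlier.

Fix the final $V$ and write $\Psi=\Psi(V)$. It satisfies (4), and every admissible $W$ satisfies
$$\Psi-\Psi(V,W)\le\frac{\Psi}{32L}.\tag{5}$$

*Step 2: admissible information leaves much of the variance in place.* Let $a(x)=\min\{1,\delta/\sqrt{w_V(x)}\}$, with $a(x)=1$ if $w_V(x)=0$. Then $a\,w_V=\phi(w_V)$ and $a^2w_V\le\delta^2$. We claim that every admissible $W$ satisfies
$$\sum_xQ(x)a(x)\,\mathbb E\min\{v_V(x),v_{V,W}(x)\}\ge\Psi/16.\tag{6}$$

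For each $x$, let $Z=v_{V,W}(x)/v_V(x)$, with $Z=1$ if $v_V(x)=0$. The law of total variance gives $\mathbb E[Z\mid V]\le1$.

The function $\Gamma(z)=1-z^\alpha+\alpha(z-1)$ is nonnegative on $[0,\infty)$ and decreasing on $[0,1]$. Moreover,
$$\Gamma(1/2)=\frac{1+1/L-2^{1/L}}2\ge\frac1{8L},$$
because $2^{1/L}\le1+3/(4L)$ for $L\ge5$. Thus, at every $x$,
$$w_V-w_{V,W}=\mathbb E\,v_V^\alpha(1-Z^\alpha)\ge\mathbb E\,v_V^\alpha\,\Gamma(Z)\ge\frac1{8L}\,\mathbb E\,v_V^\alpha\mathbf 1[Z<1/2].$$
Concavity of $\phi$ gives $\phi(w_V)-\phi(w_{V,W})\ge\frac a2(w_V-w_{V,W})$. Combining these bounds with (5),
$$\sum_xQ(x)a(x)\,\mathbb E\,v_V^\alpha\mathbf 1[Z<1/2]\le\Psi/2.$$
The same sum without the indicator equals $\Psi$. So the part with $Z\ge1/2$ is at least $\Psi/2$.

For $v\in[0,1]$ we have $v\ge v^\alpha/2-2^{-L}$, as one checks separately for $v\ge2^{-L}$ and $v<2^{-L}$. The left side of (6) is therefore at least $\frac12(\Psi/4-2^{-L})$. By (4), this is at least $\Psi/16$.

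*Step 3: the filter.* The builder draws $V$ given $\theta$. Let $\eta=1/\sqrt{3K}\le1/2$, and now let $W_t$ denote the query–answer pairs before time $t$. At time $t$, rebuild by Lemma 1(b), using a fresh part of $\omega$ and the rates $f_t=\epsilon(1+h_t)$, where
$$h_t(x)=\eta\,a(x)\min\Big\{1,\frac{v_V(x)}{v_{V,W_t}(x)}\Big\}\,\frac{r_\theta(x)-\mathbb E[r_\theta(x)\mid V,W_t]}R.$$
Set $h_t(x)=0$ if $v_{V,W_t}(x)=0$. Note that $|h_t|\le\eta$.

The conditional moments refer to the ideal game. There, with $y_s$ denoting the answers, the posterior of $\theta$ is proportional to
$$\Pr(\theta\mid V)\prod_{s<t}f_s(x_s)^{y_s}\big(1-f_s(x_s)\big)^{1-y_s}$$
for every attacker. The rates are thus defined recursively, without knowing the attacker's strategy.

The state consists of $\theta$, $V$, $W_t$ and the seed. The first three take $d+O(KT\log|U|)$ bits in expectation.

*Step 4: security and leakage.* We have $\mathbb E[h_t(x)\mid V,W_t]=0$. In the ideal game, each answer therefore has bias exactly $\epsilon$ given $(V,W_t,x_t)$. This proves $(\epsilon+\zeta,T)$-security. It also shows that $(W_t,x_t)$ is independent of $V$.

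Write $\bar v_t=\min\{v_V,v_{V,W_t}\}$. At every $x$,
$$\mathbb E[h_t^2\mid V,W_t]\le\eta^2a^2\bar v_t,\qquad \mathbb E[r_\theta h_t\mid V,W_t]=R\eta a\bar v_t.\tag{7}$$
Since $x_t$ is independent of $V$,
$$\mathbb Eh_t(x_t)^2\le\eta^2\max_xa(x)^2\,\mathbb Ev_V(x)\le\eta^2\delta^2.$$
Bounding the KL divergence by the $\chi^2$ divergence gives
$$I(\theta;y_t\mid V,W_t,x_t)\le\frac{\epsilon\log e}{1-\epsilon}\,\mathbb Eh_t(x_t)^2\le3\epsilon\eta^2\delta^2.$$
The chain rule yields $I(\theta;W_t\mid V)\le3N\eta^2\delta^2=m/K$. So $W_t$ is admissible for every attacker and every $t$.

*Step 5: space.* For $|h|\le1/2$ we have $\ln(1+h)\ge h-h^2$. By (7), (6) and (4),
$$\mathbb E\sum_xP_\theta(x)\ln(1+h_t(x))\ge\frac{R\eta}2\sum_xQ(x)a(x)\,\mathbb E\bar v_t(x)\ge\frac{R\eta\Psi}{32}\ge\frac{\eta\,\Xi}{64R}.$$
In the ideal game the keys are independent of $(V,W_t)$ given $\theta$. So the expected value of $\ell/n$ in Lemma 1(b) is at most $\log(1/\epsilon)-\eta\Xi/(64R)$.

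All rates lie in $[\epsilon/2,3\epsilon/2]$, so passing to the real game adds at most $2\zeta$ bits per key. Finally, $\eta=\Theta(1/L)$ and $K=O(L^2)$. Adding the rest of the state proves (b). $\square$

### Proof of Theorem 4

For the analysis, make all $T$ probes and draw one copy of $\Pi$, independently of the game. Let $y_t$ indicate a hit, let $F_t$ be the multiset of hits up to time $t$, and put $\theta_t=\hat\theta(\Pi+F_t)$. The attack succeeds with probability $\frac1T\sum_t\mathbb E\,P_{\theta_{t-1}}(A_t^\circ)$.

Induction on $t$, using the optimality of each $\theta_t$, gives
$$\sum_{x\in\Pi}r_{\theta_0}(x)+\sum_ty_tr_{\theta_t}(x_t)\ge\max_{\theta'}\sum_{x\in\Pi+F_T}r_{\theta'}(x)\ge\sum_{x\in\Pi}r_\theta(x)+\sum_ty_tr_\theta(x_t).$$
The two sums over $\Pi$ have means $T(1+D_T)$ and $T$. Lemma 1(a) with $\rho=r_\theta$, followed by Jensen's inequality, gives $\mathbb EP_\theta(A_t)\ge2^{-b}$. Hence $\mathbb E\,y_tr_\theta(x_t)\ge2^{-b}-\zeta$, and
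$$\frac1T\sum_t\mathbb E\,y_tr_{\theta_t}(x_t)\ge2^{-b}-\zeta-D_T.\tag{8}$$

Now fix $t$ and condition on $A=A_t^\circ$ and $F=F_{t-1}$. The multiplicities $\Pi_x$ are independent Poisson variables with means $TQ(x)$. For any function $G$, they satisfy $\mathbb E[\Pi_xG(\Pi)]=TQ(x)\,\mathbb EG(\Pi+x)$. Therefore
$$\mathbb E\,y_tr_{\theta_t}(x_t)=\sum_{x\in A}Q(x)\,\mathbb E\,r_{\hat\theta(\Pi+x+F)}(x)=\frac1T\,\mathbb E\sum_{x\in A}\Pi_x\,r_{\theta_{t-1}}(x).$$
The right side is at most
$$\mathbb EP_{\theta_{t-1}}(A)+\frac1T\,\mathbb E\max_{\theta'}\sum_{x\in A}\big(\Pi_x-TQ(x)\big)r_{\theta'}(x).$$
The terms with $x\notin A$ are independent of those with $x\in A$ and have mean zero. By Jensen's inequality, including them cannot decrease the expected maximum. The last term is thus at most $D_T$. Together with (8), this proves the bound on the success probability.

Finally, let $0<\lambda\le1/R$. For each $\theta'$,
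$$\mathbb E\exp\Big(\lambda\sum_{x\in\Pi}r_{\theta'}(x)-\lambda T\Big)=\exp\Big(T\sum_xQ(x)\big(e^{\lambda r_{\theta'}(x)}-1-\lambda r_{\theta'}(x)\big)\Big)\le e^{TR\lambda^2}.$$
Hence $TD_T\le\ln|\Theta|/\lambda+TR\lambda$. If $|\Theta|=1$, then $D_T=0$. Otherwise, taking $\lambda=\sqrt{\ln|\Theta|/(TR)}$ gives the stated bound on $D_T$. $\square$
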